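# A Drift Proof of the Policy Error Bounds for Factored Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the policy error bounds of Ávila Pires and Szepesvári (2016) for factored linear models. It covers their supremum, weighted supremum and $L^p$ bounds, with the original hypotheses and constants. Their two-term error $\varepsilon_1$ turns out to be a single seminorm of the model error, and the model satisfies a drift inequality for that seminorm. Their two kinds of error term then follow from one two-line lemma, by exchanging the roles of the model and the environment. The proof never transfers a policy to the compressed space, so it needs the compression operator only to be positive.

## 1 Introduction

A model-based agent plans in an approximate model and acts in the real environment. Bounds on the resulting loss go back at least to Whitt (1978), and include the simulation lemma of Kearns and Singh (2002), sharpened by Lobel and Parr (2024). Factored linear models (Yao et al., 2014) make planning cheap by passing value functions through a small space. They also complicate the analysis: the approximate kernel may be signed, and its Bellman operator need not be a contraction, or even Lipschitz, in the norm of interest.

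Ávila Pires and Szepesvári (2016), henceforth APS, showed that contraction in the small space is enough. Their bounds include an $L^p$ bound with no concentrability coefficient. To prove them, they move the comparison of value functions to the small space, together with the rule for selecting actions, and lift the resulting estimate back. Is this transfer necessary?

**Contributions.** We show that it is not. We compare the two Bellman equations once, in the original space, using a suitable seminorm (Lemma 5). This gives one estimate (Theorem 4) containing all three main bounds of APS. It also holds in cases where the compressed policies used in their proof do not exist (Example 1). We take for granted only the Bellman equations and Banach's fixed point theorem.

The tools have well-known sources. Drift inequalities are standard for Markov chains (Meyn and Tweedie, 1993, Chapter 14). Tuning a norm to shorten a stability proof is the device of Hairer and Mattingly (2008). The lattice setting, the mixed norms and the comparison through the model's value function are taken from APS. What we add is the seminorm (8) and the proof it permits.

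Sections 2–4 give the setting and assumptions. Section 5 states the bounds and proves them, with the main argument in Section 5.3. Section 6 compares the two proofs.

## 2 Markov Decision Processes

Consider an MDP with states $\mathcal X$, a finite action set $\mathcal A$, transition kernels $P=(P^a)_a$, bounded rewards $r=(r^a)_a$ and discount factor $\gamma\in[0,1)$. Policies are measurable maps $\pi:\mathcal X\to\mathcal A$. We write $V^\pi$ for the value of $\pi$ and $V^*$ for the optimal value. The *policy error* of $\pi$ is $V^*-V^\pi$.

**Spaces of value functions.** Let $\mathcal V$ be a vector space of measurable real functions on $\mathcal X$. It contains the rewards and value functions, and is closed under pointwise maxima and the operators below. For $F=(F^a)_a\in\mathcal V^{\mathcal A}$, put
$$|F|=\max_a|F^a|\in\mathcal V .$$

A *lattice seminorm* is a finite-valued seminorm $\Phi$ such that $|f|\le|g|$ implies $\Phi(f)\le\Phi(g)$. We extend it to $\mathcal V^{\mathcal A}$ by $\Phi(F)=\Phi(|F|)$, which is the mixed max-norm of APS. The extension is a seminorm because $|F+F'|\le|F|+|F'|$.

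Errors are measured in a fixed lattice seminorm $\|\cdot\|$ on $\mathcal V$. Examples are the supremum norm, the $L^p(\mu)$ norm $\|\cdot\|_{\mu,p}$ for $p\ge1$, and $\|f\|_{\infty,\nu}=\sup_x|f(x)|/\nu(x)$ for a measurable weight $\nu>0$. For a linear operator, $\|\cdot\|$ denotes the induced norm.

**Operators.** The kernels act by $(P^af)(x)=\int f(y)P^a(dy|x)$, so $P:\mathcal V\to\mathcal V^{\mathcal A}$. For a linear operator $K$ with values in $\mathcal V^{\mathcal A}$, write $T_Kf=r+\gamma Kf$. A *selector* is one of the maps
$$(MF)(x)=\max_aF^a(x),\qquad (M^\pi F)(x)=F^{\pi(x)}(x).$$
Every selector $N$ satisfies the pointwise inequality
$$|NF-NF'|\le|F-F'|. \tag{1}$$
The Bellman equations are
$$V^*=MT_PV^*,\qquad V^\pi=M^\pi T_PV^\pi. \tag{2}$$

## 3 Factored Linear Models

Let $\mathcal W$ be a vector space of real functions on a set $\mathcal I$, closed under pointwise maxima and complete in a lattice norm $\|\cdot\|_{\mathcal W}$. The conventions above apply to $\mathcal W^{\mathcal A}$ too, and there we denote the maximum over actions by $M'$.

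A *factored linear model* consists of linear maps $R:\mathcal V\to\mathcal W$ and $Q:\mathcal W\to\mathcal V^{\mathcal A}$. We apply $R$ to elements of $\mathcal V^{\mathcal A}$ one action at a time. The *model error* is
$$E=P-QR.$$
The model determines a compressed value function $u^*$, a value function $U^*$ and a greedy policy $\hat\pi$ by
$$u^*=RMT_Qu^*,\qquad U^*=MT_Qu^*=M^{\hat\pi}T_Qu^*. \tag{3}$$

APS assume that $R$ is a *join-homomorphism*, meaning that it commutes with pointwise maxima. Evaluation at a set of reference states is an example. For such $R$ we have $RM=M'R$, so (3) is exactly their planning equation $u^*=M'RT_Qu^*$.

## 4 Assumptions

**Assumption 1 (Positive compression).** If $f\ge0$, then $Rf\ge0$.

Under this assumption $[f]=\big\|R|f|\big\|_{\mathcal W}$ is a lattice seminorm on $\mathcal V$. Since $\pm Rf\le R|f|$,
$$\|Rf\|_{\mathcal W}\le[f]. \tag{4}$$

**Assumption 2 (Bounded factors).** There are $B\in[0,\infty)$ and $\alpha\in[0,1)$ such that, for all $w\in\mathcal W$,
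$$\|Qw\|\le B\|w\|_{\mathcal W},\qquad \gamma[Qw]\le\alpha\|w\|_{\mathcal W}.$$

A linear join-homomorphism satisfies Assumption 1, because $f\ge0$ gives $Rf=R\max(f,0)=\max(Rf,0)$. It also satisfies $R|F|=|RF|$, because $|F|$ is the maximum of the functions $\pm F^a$. Hence
$$[F]=\|RF\|_{\mathcal W}\quad\text{when $R$ is a join-homomorphism,} \tag{5}$$
and Assumption 2 then says that $\|Q\|\le B$ and $\gamma\|RQ\|\le\alpha$.

For weighted supremum norms, APS follow de Farias and Van Roy (2003) and express their hypotheses through the Lyapunov coefficients
$$\beta_{\omega,J}=\gamma\sup_{s:\,|s|=\omega}\|Js\|_{\infty,\omega}.$$
They observe that these control the operator norms. We use this only to translate their hypotheses, and include a proof for completeness.

**Proposition 1.** *Let $\mathcal V$ and $\mathcal W$ consist of all measurable functions of finite norm, the norms being $\|\cdot\|_{\infty,\nu}$ and $\|\cdot\|_{\infty,\eta}$. If $R$ is positive and $Q$ is bounded, then $\gamma\|P\|\le\beta_{\nu,P}$ and $\gamma\|RQ\|\le\beta_{\eta,RQ}$.*

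*Proof.* Both operators are bounded, since $|Pf|\le|P\nu|$ and $|RQw|\le\|Q\|R\nu$ on the respective unit balls. Let $(J,\omega)$ be $(P,\nu)$ or $(RQ,\eta)$. Given $|f|\le\omega$, put $s=\omega$ where $f\ge0$ and $s=-\omega$ elsewhere. Then $|2f-s|\le\omega$, so $2\gamma\|Jf\|_{\infty,\omega}\le\beta_{\omega,J}+\gamma\|J\|$. Take the supremum over $f$ and subtract $\gamma\|J\|$. ∎

## 5 Results

We first check that (3) has a solution. We then recall the bounds of APS and give the new proof.

### 5.1 A viability result

The following argument is the usual one, also used by APS.

**Theorem 2.** *Under Assumptions 1 and 2, the map $RMT_Q$ is an $\alpha$-contraction on $\mathcal W$, so $u^*$ exists and is unique. Moreover,*
$$U^*=MT_{QR}U^*=M^{\hat\pi}T_{QR}U^*. \tag{6}$$

*Proof.* By (4), (1) and Assumption 2,
$$\|RMT_Qw-RMT_Qw'\|_{\mathcal W}\le\gamma[Q(w-w')]\le\alpha\|w-w'\|_{\mathcal W}.$$
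Banach's theorem gives $u^*$. By (3), $u^*=RU^*$. Thus $T_Qu^*=T_{QR}U^*$, and (6) follows. ∎

### 5.2 Previous results on the policy error

For an unfactored stochastic model, the classical bound on the policy error is $\frac{2\gamma}{1-\gamma}\|EU^*\|_\infty$ (Whitt, 1978). Bozkurt et al. (2024) treat stochastic models in weighted supremum norms, evaluating the model error at either the true or the approximate value function. The three main bounds of APS, collected below, also allow signed models that do not contract on $\mathcal V$.

**Theorem 3 (Ávila Pires and Szepesvári, 2016).** *Let $R$ be a linear join-homomorphism and let $B=\|Q\|<\infty$. With $\alpha$ as specified in each case, put*
$$\varepsilon_1(V)=\gamma\|EV\|+\frac{B\gamma^2}{1-\alpha}\|REV\|_{\mathcal W}.$$

*(i) Supremum norm. Let both spaces carry the supremum norm, and suppose $\|RQ\|\le1$. Set $\alpha=\gamma$ and $\varepsilon_2=\frac{\gamma}{1-\gamma}\|EU^*\|$. Then*
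$$\|V^*-V^{\hat\pi}\|\le\min\{\varepsilon_1(V^*),\varepsilon_2\}+\min\{\varepsilon_1(V^{\hat\pi}),\varepsilon_2\}.$$

*(ii) Weighted supremum norm. Let the spaces be those of Proposition 1, and suppose $\beta_{\nu,P}<1$ and $\beta_{\eta,RQ}<1$. The same inequality holds with $\alpha=\beta_{\eta,RQ}$ and $\varepsilon_2=\frac{\gamma}{1-\beta_{\nu,P}}\|EU^*\|$.*

*(iii) $L^p$ norm. Let $\|\cdot\|=\|\cdot\|_{\mu,p}$ and $\|\cdot\|_{\mathcal W}=\|\cdot\|_{\infty,\eta}$. Suppose $\|RQ\|\le1$, and set $\alpha=\gamma$. For a measure $\xi$ on $\mathcal X$, let $C$ be $1-\gamma$ times the norm of*
$$(I-\gamma M^{\hat\pi}P)^{-1}:(\mathcal V,\|\cdot\|_{\xi,p})\to(\mathcal V,\|\cdot\|_{\mu,p}).$$
*Set $\varepsilon_2=\frac{C\gamma}{1-\gamma}\|EU^*\|_{\xi,p}$, read as $\infty$ if there is no bounded inverse. Then*
$$\|V^*-V^{\hat\pi}\|\le\varepsilon_1(V^*)+\min\{\varepsilon_1(V^{\hat\pi}),\varepsilon_2\}.$$

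### 5.3 Bounds on the policy error in factored linear models

All three cases are contained in the following statement.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $V\in\{V^*,V^{\hat\pi}\}$.*

*(a) We have*
$$\|V-U^*\|\le\gamma\|EV\|+\frac{B\gamma^2}{1-\alpha}[EV].$$

*(b) If $\gamma\|Pf\|\le\beta\|f\|$ for all $f\in\mathcal V$ and some $\beta<1$, then*
$$\|V-U^*\|\le\frac{\gamma}{1-\beta}\|EU^*\|.$$

*(c) If $\|\cdot\|=\|\cdot\|_{\mu,p}$ and the coefficient $C$ defined above is finite, then*
$$\|V^{\hat\pi}-U^*\|\le\frac{C\gamma}{1-\gamma}\|EU^*\|_{\xi,p}.$$

*Consequently, $\|V^*-V^{\hat\pi}\|$ is at most the sum of any applicable bound for $V^*$ and any applicable bound for $V^{\hat\pi}$.*

Parts (a) and (b) say the same thing about different systems: if one of two systems is stable, it suffices to measure their discrepancy at the value function of the other. The following version of the simulation lemma makes this precise.

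**Lemma 5 (Drift lemma).** *Let $K,K':\mathcal V\to\mathcal V^{\mathcal A}$ be linear, and suppose $v=NT_Kv$ and $v'=NT_{K'}v'$ for the same selector $N$. If a lattice seminorm $\Phi$ satisfies*
$$\|f\|+\gamma\Phi(Kf)\le\Phi(f)\qquad\text{for all }f\in\mathcal V, \tag{7}$$
*then $\|v-v'\|\le\gamma\Phi\big((K-K')v'\big)$.*

*Proof.* Put $f=v-v'$. By (1), $|f|\le\gamma|Kv-K'v'|=\gamma|Kf+(K-K')v'|$. Therefore
$$\|f\|\le\Phi(f)-\gamma\Phi(Kf)\le\gamma\Phi\big((K-K')v'\big).\qquad\blacksquare$$

*Proof of Theorem 4.* Take $N=M$ for $V^*$ and $N=M^{\hat\pi}$ for $V^{\hat\pi}$. By (2) and (6),
$$V=NT_PV,\qquad U^*=NT_{QR}U^*.$$

(a) Let $c=\gamma B/(1-\alpha)$, so that $\gamma B+\alpha c=c$. Define the lattice seminorm
$$\Phi(f)=\|f\|+c\,[f]. \tag{8}$$
Assumption 2 with $w=Rf$, followed by (4), gives
$$\gamma\Phi(QRf)\le(\gamma B+\alpha c)\|Rf\|_{\mathcal W}\le c\,[f]=\Phi(f)-\|f\|.$$
Lemma 5 with $(K,K')=(QR,P)$ now yields $\|V-U^*\|\le\gamma\Phi(EV)$, which is (a).

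(b) The seminorm $\Phi=\|\cdot\|/(1-\beta)$ satisfies (7) for $K=P$. Apply Lemma 5 with $(K,K')=(P,QR)$.

(c) Since $M^{\hat\pi}$ is linear, subtracting the two fixed point equations gives
$$(I-\gamma M^{\hat\pi}P)(V^{\hat\pi}-U^*)=\gamma M^{\hat\pi}EU^*.$$
Use the definition of $C$ and $|M^{\hat\pi}EU^*|\le|EU^*|$.

The last assertion is the triangle inequality. ∎

*Proof of Theorem 3.* Assumption 1 holds for linear join-homomorphisms. Assumption 2 holds with the stated $\alpha$ by (5), together with Proposition 1 in case (ii). Again by (5), the bound in Theorem 4(a) equals $\varepsilon_1(V)$. The term $\varepsilon_2$ comes from (b) with $\beta=\gamma$ in case (i), from (b) with $\beta=\beta_{\nu,P}$ in case (ii), and from (c) in case (iii). ∎

## 6 Discussion and summary

The simplification concerns $\varepsilon_1$, the term that distinguishes the bounds of APS from the classical ones. Their derivation has four stages:

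1. A Bellman lookahead reduces the problem to bounding $RV-u^*$.
2. For each $N\in\{M,M^{\hat\pi}\}$, they introduce a compressed selector $N'$ with $RN=N'R$. For $N=M^{\hat\pi}$ this requires a policy on $\mathcal I$.
3. They show that $N'RT_Q$ is a contraction and apply a residual bound for its fixed point.
4. They express the residual through the model error and substitute back into the first estimate.

Here these stages are replaced by the one-line check that (8) satisfies (7). The lookahead estimate and the compressed estimate are both absorbed by the identity $\gamma B+\alpha c=c$, and the second stage disappears. The same lemma then gives (b). Part (c) is the standard resolvent identity, used by APS following Munos (2003), and is not new.

Condition (7) asks less than contraction in $\Phi$. For instance, let $\mu$ be a probability measure, let $R$ evaluate at a $\mu$-null point, and let $Q$ extend a number to a constant function. Take $\|\cdot\|=\|\cdot\|_{\mu,p}$, $B=1$ and $\alpha=\gamma>0$. The indicator $f$ of that point has $\gamma\Phi(QRf)=\Phi(f)>0$. This does no harm, since (7) requires $\Phi$ to decrease only by $\|f\|$, which is zero.

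Theorem 4 also applies when $R$ averages over states. The planner (3) is then of the kind studied by Gordon (1995). In this setting the second stage above can be impossible.

**Example 1.** Take states $\{0,1,2,z\}$, actions $\{a,b\}$ and $\gamma>0$. At state $0$, action $a$ leads to $1$ or $2$ with equal probability. Every other transition leads to $z$. The nonzero rewards are $r^a(1)=r^b(2)=1$ and $r^b(0)=3\gamma/4$. Let
$$Rf=\Big(\tfrac12\big(f(1)+f(2)\big),\ f(z)\Big).$$
Set $(Qw)^a(0)=w_1$, and let every other entry of $Qw$ equal $w_2$.

Then $E=0$, and our assumptions hold in supremum norms with $B=1$ and $\alpha=\gamma$. Theorem 4 shows that $\hat\pi$ is optimal. However, $u^*=(1,0)$, and $F=T_Qu^*$ satisfies
$$(RM^{\hat\pi}F)_1=1,\qquad (RF^a)_1=(RF^b)_1=\tfrac12.$$
So no selector $N'$ satisfies $RM^{\hat\pi}=N'R$.

In this example the order of maximization and compression matters. The equation $u=M'RT_Qu$ has the solution $(1/2,0)$, whose greedy policy loses $\gamma/4$ at state $0$. That equation can be cheaper to solve, since (3) maximizes at every state that $R$ reads. APS close by sketching a bound for it with an additional error term. The cancellation in Lemma 5 proves this bound too.

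**Theorem 6 (APS, general linear compression).** *Let $R$ and $S:\mathcal V^{\mathcal A}\to\mathcal W^{\mathcal A}$ be linear, with $\|Q\|\le B<\infty$ and $\|SQ\|\le1$. Let $u^*$ now be the fixed point of the contraction $M'ST_Q$, and define $U^*$ and $\hat\pi$ from it as in (3). Let $N'$ be any selector on $\mathcal W^{\mathcal A}$ with $u^*=N'ST_Qu^*$. For $V\in\{V^*,V^{\hat\pi}\}$, put $\delta=\|RV-N'ST_PV\|_{\mathcal W}$. Then*
$$\|V-U^*\|\le\gamma\|EV\|+\frac{B\gamma}{1-\gamma}\big(\delta+\gamma\|SEV\|_{\mathcal W}\big).$$
*Also, Theorem 4(c) holds with $PU^*-Qu^*$ in place of $EU^*$.*

*Proof.* Put $c=\gamma B/(1-\gamma)$, $\Psi(F)=\|F\|+c\|SF\|_{\mathcal W}$ and $w=RV-u^*$. Then $\gamma\Psi(Qw)\le c\|w\|_{\mathcal W}$ and $T_PV-T_Qu^*=\gamma(EV+Qw)$. Applying (1) in both spaces,
$$\|V-U^*\|+c\|w\|_{\mathcal W}\le c\delta+\gamma\Psi(EV+Qw)\le c\delta+\gamma\Psi(EV)+c\|w\|_{\mathcal W}.$$
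Cancel $c\|w\|_{\mathcal W}$. For the last claim, argue as in (c) from
$$(I-\gamma M^{\hat\pi}P)(V^{\hat\pi}-U^*)=\gamma M^{\hat\pi}(PU^*-Qu^*).\qquad\blacksquare$$

The thesis of Ávila Pires (2016) studies the related class of factored semi-linear models. We have not compared our extension to positive $R$ with its results, and claim no priority for that extension.

In summary, contraction on the compressed space gives a drift inequality on the original space. With that inequality, the policy error bounds follow by subtracting two Bellman equations.
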